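# Joint Input and Weight Smoothing Makes Depth-Two ReLU Networks of Width at Most $d$ Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a ReLU network with one hidden layer is intractable in the worst case. Daniely, Srebro and Vardi proved that it stays hard when both the inputs and the weights receive small Gaussian perturbations, provided that the output neuron also has a ReLU. They left the case of a linear output open. We show that this case is tractable whenever the width is at most the input dimension $d$, a range that contains their hard instances. The running time is polynomial in the network size, the inverse accuracy and the inverses of both perturbation levels. The biases are arbitrary and the labels may be noisy. For the Bernoulli distribution of the hardness theorem, the algorithm is explicit. For every other bounded distribution, it needs at most a polynomial amount of advice that is independent of the target. The main obstacle is that the data may stay far from the kinks of the neurons, so that the derivative tensors used by earlier algorithms are exponentially small. We use powers of the label to estimate moments of the network's gradient, and from these we build a convex program that predicts the gradient without identifying such neurons.

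**Index Terms:** smoothed analysis, input perturbation, weight perturbation, ReLU network, semidefinite relaxation

## 1. Introduction

Although shallow neural networks are trained routinely, learning them is hard under cryptographic assumptions [1, 2]. Smoothed analysis [3] asks whether such hardness survives a small random perturbation of the instance. For standard Gaussian inputs, perturbing the weights makes depth-two ReLU networks learnable in polynomial time [4].

Daniely, Srebro and Vardi [5] asked whether the Gaussian assumption can be replaced by a second perturbation. In their model, $\mathcal N(0,\tau^2)$ noise is added once to every parameter, and $\mathcal N(0,\omega^2I)$ noise is added to every input drawn from a distribution $\mathcal D$. The learner may depend on $\mathcal D$, and its time must be polynomial in $1/\tau$ and $1/\omega$. Assuming local pseudorandom generators, they proved hardness for an i.i.d. Bernoulli distribution on $\{0,1\}^d$ and depth-two networks with at most $d$ hidden neurons. Their reduction needs a ReLU on the output neuron, and they left open what happens without it.

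This paper shows that removing the output ReLU turns their hard problem into a tractable one. Our contributions are the following.

- We learn jointly smoothed depth-two networks with a linear output and width at most $d$ in polynomial time, under the distribution used in [5] (Theorem 2).
- We extend the guarantee to every bounded $\mathcal D$, using advice that does not depend on the target. Hence no other choice of bounded $\mathcal D$ restores hardness against non-uniform learners. For small $\omega$, a single algorithm without advice handles all distributions on $\{0,1\}^d$.
- We derive these results from a theorem about all well-conditioned networks, which also allows label noise of unknown law (Theorem 1).

## 2. Related Works

Hardness is known when only the input distribution is restricted [2], and when only the weights are restricted [6]. Most polynomial-time algorithms assume Gaussian inputs. They cover non-degenerate or smoothed weights [4, 7] and, recently, arbitrary positive combinations of bias-free ReLUs [8, 9]. Ge et al. [10] allow symmetric inputs and linearize quadratic identities satisfied by single neurons. They need as many outputs as hidden neurons, and no biases.

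The closest algorithms for a scalar output use score functions of the input density [11, 12]. In [11], integration by parts yields an expected derivative tensor of the network, and every neuron must contribute noticeably to it. The derivatives of a ReLU of order two and higher are supported on its kink. If $\mathcal D$ keeps distance $\Delta$ from the kink, the contribution decays like $e^{-\Delta^2/2\omega^2}$. This is the usual situation for networks that compute Boolean functions. To our knowledge, no earlier algorithm for the model of [5] is polynomial in the width, $1/\omega$ and the inverse accuracy together, even for the uniform distribution on $\{0,1\}^d$.

We take integration by parts from [11], and use several other known ideas. Our search for visible kinks is a variant of simultaneous diagonalization [13]. Our relaxation is an approximate theta body [14], built from an inverse moment matrix as in [15]. Matching first moments to determine a halfspace is Chow's argument [16, 17], and we match them by Blackwell's iteration [18]. The advice comes from the greedy regularity argument of [19].

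## 3. Main Results

Section 3.1 fixes the model. Section 3.2 explains the mechanism on a simple case and then states the theorems. Section 3.3 describes the algorithm.

### 3.1 Notations and Preliminary

We write $[k]=\{1,\dots,k\}$, $\rho(s)=\max(s,0)$ and $\bar x=(1,x)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a multi-index $\alpha$, the symbols $\partial^\alpha$, $g^\alpha$ and $\mathrm{He}_\alpha$ denote the derivative, the monomial and the probabilists' Hermite polynomial. We count arithmetic operations on real numbers, and treat Gaussian sampling, exponentials and singular value decompositions as polynomial-time primitives.

**Preliminary.** The target is
$$f(x)=a_0+\sum_{i=1}^k a_i\,\rho(w_i\cdot x+b_i),\qquad x\in\mathbb R^d,$$
with every parameter at most $B$ in absolute value. An example is
$$x=z+\omega\zeta,\qquad y=f(x)+\xi,$$
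where $z\sim\mathcal D$, $\zeta\sim\mathcal N(0,I_d)$ and $\xi$ are independent. We assume $\|z\|\le R$, $\mathbb E\xi=0$ and $\mathbb E\xi^{16}\le\sigma^{16}$. The law of $\xi$ is unknown, and $\xi=0$ is allowed. The density of $x$ is denoted by $p$.

Fix $n$ with $k\le n\le d$. The main case is $n=d$. Unless stated otherwise, multi-indices involve only the first $n$ coordinates. Let $v_i\in\mathbb R^n$ consist of the first $n$ coordinates of $a_iw_i$. We call $f$ **$\kappa$-conditioned** if
$$\Big\|\sum_i s_iv_i\Big\|\ge \|s\|/\kappa\qquad\text{for all }s\in\mathbb R^k.$$
The pseudoinverse then provides vectors $c_i$ with $c_i\cdot v_j=\mathbb 1(i=j)$ and $\|c_i\|\le\kappa$. We put
$$u_i=\frac{w_i}{\|w_i\|},\qquad \bar u_i=\frac{(b_i,w_i)}{\|w_i\|},\qquad t_i(x)=\bar u_i\cdot\bar x,\qquad \tilde a_i=a_i\|w_i\|,$$
so that $f=a_0+\sum_i\tilde a_i\rho(t_i)$. The *kink* of neuron $i$ is the hyperplane $t_i=0$, and its activation is $h_i=\mathbb 1(t_i>0)$. Away from the kinks, the gradient of $f$ in the first $n$ coordinates is
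$$g(x)=\sum_i h_i(x)v_i,\qquad\text{so that}\qquad h_i=c_i\cdot g. \tag{1}$$

### 3.2 Case Study: Boolean inputs far from every kink

This example is motivation only. Let $\mathcal D$ be supported on $\{0,1\}^d$, with $n=d$ and $\xi=0$. Suppose that every support point is at distance at least $\Delta$ from every kink, and that $\omega\ll\min(\Delta,1)$. Ignoring exponentially unlikely events, rounding $x$ reveals $z$ and $\zeta$, and $y=f(z)+\omega\,g(z)\cdot\zeta$.

The higher derivatives of $f$ vanish on the data, but those of its powers do not. For $|\alpha|=\ell$,
$$\mathbb E[y^\ell\,\mathrm{He}_\alpha(\zeta)\mid z]=\ell!\,\omega^\ell g(z)^\alpha .$$
The input perturbation thus reveals the moments of the gradient, although no gradient is ever observed.

The weight perturbation makes the $v_i$ linearly independent. By (1), the quadratic $(c_i\cdot g)^2-c_i\cdot g$ then vanishes on the data. The moments of $g$ up to order four determine the space of all vanishing quadratics. We do not try to find the $c_i$ from this space. Let $K$ be the set of $q$ for which some matrix
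$$P=\begin{pmatrix}1&q^\top\\ q&P'\end{pmatrix}\succeq0 \tag{2}$$
satisfies every vanishing quadratic, with $q$ in place of $g$ and $P'$ in place of $gg^\top$. The set $K$ contains all gradients that occur. Moreover, every $q\in K$ obeys $(c_i\cdot q)^2\le c_i^\top P'c_i=c_i\cdot q$, so $c_i\cdot q\in[0,1]$.

Now suppose that a predictor $q(x)\in K$ satisfies $\mathbb E[(g-q)\bar x^\top]=0$. Then
$$0=\mathbb E[(h_i-c_i\cdot q)\,t_i]=\mathbb E\big[|h_i-c_i\cdot q|\,|t_i|\big].$$
Hence $c_i\cdot q=h_i$ for all $i$, and $f$ is an affine function of the features $q(x)\otimes\bar x$.

In general, some kinks pass through the data, the moments are only approximate, and $z$ cannot be recovered from $x$. The following theorems cover all of these cases.

**Theorem 1 (well-conditioned networks).** *Let $N\ge 10$ be an upper bound on $d,B,R,\kappa,\sigma,\omega,1/\omega$ and $1/\epsilon$. In each setting below, there is an algorithm that is given $n,\omega,N$, uses $\mathrm{poly}(N)$ examples and time, and has the following guarantee. For every $\kappa$-conditioned $f$, with probability at least $1-1/N$, it outputs a function $\hat f$, computable in time $\mathrm{poly}(N)$, such that $\mathbb E(\hat f(x)-f(x))^2\le\epsilon$.*

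- **(I)** *The ratios $\partial^\beta p/p$ with $|\beta|\le4$ can be evaluated in polynomial time. This holds if the first $n$ coordinates of $z$ are independent Bernoulli variables with known means and are independent of the other coordinates, whose law may be unknown.*
- **(II)** *$\mathcal D$ is an unknown distribution on integer points, and $\omega\le c/\sqrt{\log N}$ for an absolute constant $c>0$.*
- **(III)** *$\mathcal D$ is arbitrary, and the algorithm receives $\mathrm{poly}(N)$ bits of advice that depend only on $\mathcal D$ and $N$.*

*Proof:* See Appendix A.1.

**Theorem 2 (joint input and weight smoothing).** *Let $k\le n\le d$ and $\tau,\omega,\delta\in(0,1]$. Take any network with parameters bounded by $B$, and obtain $f$ by adding independent $\mathcal N(0,\tau^2)$ noise to each parameter. For some*
$$N=\mathrm{poly}(d,B,R,\sigma,1/\tau,1/\omega,1/\epsilon,1/\delta),$$
*the algorithms of Theorem 1 reach error $\epsilon$ with probability at least $1-\delta$ in their respective settings. In particular, under any known i.i.d. Bernoulli distribution, depth-two networks with a linear output and width $k\le d$ are efficiently learnable with smoothed parameters and inputs in the sense of [5], without advice.*

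*Proof:* See Appendix A.2.

### 3.3 A learning algorithm based on gradient moments

The algorithm has one small parameter $\gamma=1/\mathrm{poly}(N)$ and uses fresh examples for each estimate. Write $G(x)=(1,g(x))(1,g(x))^\top$ and $L=N^4$.

1. Locate every kink that has noticeable mass near it. Build a smooth mask $\chi$ that vanishes near these kinks (Lemma 2).
2. Using $\chi$, compute an estimate $\hat\Sigma$ of the masked second moment of $\mathrm{vec}\,G$. Also compute an estimate $\hat Z$ of $\mathbb E[g\bar x^\top]$ (Lemma 3).
3. Put $\Gamma=\hat\Sigma+2\gamma^4I$ and $\|P\|_\Gamma^2=\mathrm{vec}(P)^\top\Gamma^{-1}\mathrm{vec}(P)$. For a unit vector $e\in\mathbb R^n$, maximize the concave function
$$J(P)=e\cdot q-3L\max(0,\|P\|_\Gamma-1/\gamma) \tag{3}$$
to additive accuracy $\gamma$, over matrices (2) with $\mathrm{tr}P'\le L^2$. Call the resulting vector $q=\mathcal A(e)$. Set $\mathcal A(se)=\mathcal A(e)$ for $s>0$, and $\mathcal A(0)=0$.
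4. Let $\Theta_0=0$ and $T=\lceil\gamma^{-1/2}\rceil$. For $m=0,\dots,T-1$, put
$$q_m(x)=\mathcal A(\Theta_m\bar x),\qquad \Theta_{m+1}=\Theta_m+\hat Z-\hat{\mathbb E}[q_m(x)\bar x^\top], \tag{4}$$
where the empirical mean has error at most $\gamma$ in Frobenius norm.
5. Let $\bar q=\frac1T\sum_m q_m$. Fit $y$ by norm-constrained least squares on the features $(1,\bar q(x)\otimes\bar x)$.

## 4. Scope of the Results

Theorem 1 needs both conditioning and input noise, as the construction of [2] shows. A local generator has a secret $s\in\{0,1\}^m$ and a predicate $Q$ on a constant number $\ell$ of bits. Encode a tuple $(i_1,\dots,i_\ell)$ by $\ell$ one-hot blocks $z$. For $b\in Q^{-1}(1)$, let $A_b(z)=\sum_j\sum_{i:s_i=b_j}z_{j,i}-\ell$. Consider
$$\sum_b\big[\rho(3A_b+2)-\rho(3A_b+1)\big]\qquad\text{and}\qquad\sum_b2\rho(A_b+z'_b+\tfrac12),$$
where the $z'_b$ are extra coordinates that are always zero. The first network is degenerate, and it outputs $Q(s_{i_1},\dots,s_{i_\ell})$ as long as input noise moves each $A_b$ by at most $1/3$. The second is $1$-conditioned, and it outputs the same bit when $\omega=0$. A learner for either would predict fresh bits of the generator.

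Our results do not cover widths above $d$, where the question of [5] remains open. The hypothesis is not itself a depth-two network, which the model of [5] permits. We do not claim that the advice in setting (III) can be computed efficiently. The degree of the polynomial is large, and we have not optimized it.

## 5. Conclusion

For width at most the input dimension, the hardness of jointly smoothed depth-two networks depends on the output ReLU. With a linear output, the input perturbation exposes the moments of the gradient, and the weight perturbation makes every activation a linear function of that gradient. Together they yield a polynomial-time learner, even when the data avoid all kinks.

## A. Proof of Theorems

### A.1 Theorem 1: Well-Conditioned Networks

We write $X\lesssim Y$ for $X\le N^CY$, and $O^*(Y)$ for a quantity of norm at most $N^CY$. Here $C$ is an absolute constant that **does not depend on $\gamma$**. Similarly, $X\gtrsim1$ means $X\ge N^{-C}$. We set
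$$\gamma=N^{-C_1},\qquad \nu=\gamma^{160},$$
where the constant $C_1$ is sufficiently large compared with all these constants. In particular, $2\gamma\le\omega$. Exponents in $\mathrm{poly}(N)$ may depend on $C_1$.

**Basic estimates.** Every fixed moment of $\|\bar x\|$ is $\lesssim1$. We have $|f|\lesssim\|\bar x\|$ and $\|g\|\le L$. Conditioning gives $1/\kappa\le\|v_i\|\le|\tilde a_i|\lesssim1$. Thus $\|w_i\|\ge1/(\kappa B)$, and the first coordinate of $\bar u_i$ is at most $N^3$ in absolute value.

Pad $c_i$ with zeros. For $j\ne i$ and every real $s$, we have $c_i\cdot(u_i-su_j)=1/\tilde a_i$. Hence
$$1-(u_i\cdot u_j)^2=\min_s\|u_i-su_j\|^2\gtrsim1. \tag{5}$$

The density of $t_i(x)$ is $\pi_i(s)=(2\pi\omega^2)^{-1/2}\,\mathbb E_z e^{-(s-t_i(z))^2/2\omega^2}$. The inequality $(s-a)^2\ge a^2/2-s^2$ and Jensen's inequality give
$$\pi_i(s)\le1/\omega\ \text{ for all }s,\qquad \pi_i(s)\lesssim\pi_i(0)^{1/2}\ \text{ for }|s|\le\omega. \tag{6}$$

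Differentiating the Gaussian kernel gives, for any $\beta$ of bounded order in any of the $d$ coordinates,
$$S_\beta(x):=\frac{\partial^\beta p(x)}{p(x)}=(-\omega)^{-|\beta|}\,\mathbb E[\mathrm{He}_\beta(\zeta)\mid x],\qquad |S_\beta(x)|\lesssim\|\bar x\|^{|\beta|}. \tag{7}$$
The bound uses $\zeta=(x-z)/\omega$ and $\|z\|\le R$.

**Masks.** Fix an even, piecewise polynomial $C^5$ function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. A *mask* is a product of at most $d$ factors $\psi((o+u\cdot x)/\gamma)$ with $\|u\|=1$ and $|o|\le N^4$. The empty product is allowed. The ideal mask is
$$\chi^*=\prod_{i\in[k]}\psi(t_i/\gamma).$$
For $|\beta|\le4$, the derivative $\partial^\beta\chi$ of a mask is a sum of at most $d^4$ products. In each product, all but at most four factors lie in $[0,1]$. So if $\chi'$ is obtained by moving each $(o,u)$ by at most $\theta\le1$, then
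$$|\partial^\beta\chi|\lesssim\gamma^{-4},\qquad |\partial^\beta(\chi-\chi')|\lesssim\gamma^{-5}\theta\|\bar x\|. \tag{8}$$

For $0\le\ell\le4$, let $Y_\ell(s)=\mathbb E(s+\xi)^\ell$. This polynomial is monic of degree $\ell$, its coefficients are $O^*(1)$, and $\mathbb E[y^\ell\mid x]=Y_\ell(f(x))$. Define
$$I_{\ell,\alpha}(\Phi):=(-1)^{|\alpha|}\int Y_\ell(f)\,\partial^\alpha(\Phi p)\,dx=(-1)^{|\alpha|}\sum_{\beta\le\alpha}\binom\alpha\beta\,\mathbb E\big[y^\ell\,\partial^{\alpha-\beta}\Phi\;S_\beta\big]. \tag{9}$$

**Lemma 1 (integration by parts from examples).** *Let $\chi$ be a mask, let $\phi$ be a monomial of degree at most two, and let $\ell,|\alpha|\le4$. In each of the three settings, $I_{\ell,\alpha}(\phi\chi)$ can be estimated with error $O^*(\nu)$ and failure probability $\delta'$ in time $\mathrm{poly}(N,1/\delta')$.*

*Proof:* Call $U=F^j\phi'\,\partial^{\beta'}\chi'$ a *test* if $j,|\beta'|\le4$, $\phi'$ is a monomial of degree at most two, $\chi'$ is a mask, and $F$ is any network of width at most $d$ with parameters bounded by $N$. Every test satisfies $|U|\lesssim\gamma^{-4}\|\bar x\|^6$.

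It suffices to have functions $s_\beta$, for $|\beta|\le4$, that are computable in polynomial time and satisfy
$$|s_\beta|\le\mathrm{poly}(N)\|\bar x\|^6,\qquad |\mathbb E[(s_\beta-S_\beta)U]|\lesssim\nu\quad\text{for every test }U. \tag{10}$$
Indeed, $Y_\ell(f)\,\partial^{\alpha-\beta}(\phi\chi)$ is a combination of a bounded number of tests with coefficients $O^*(1)$. Replacing $S_\beta$ by $s_\beta$ therefore changes (9) by $O^*(\nu)$. The resulting random variable is computable from $(x,y)$ and has second moment $\mathrm{poly}(N)$, because $\mathbb Ey^{16}\lesssim1$. Chebyshev's inequality applies to its empirical mean.

*Setting (I).* Take $s_\beta=S_\beta$. In the Bernoulli case, $S_\beta=\prod_{j\le n}p_j^{(\beta_j)}(x_j)/p_j(x_j)$, where each $p_j$ is a known mixture of two Gaussian densities.

*Setting (II).* Take $s_\beta(x)=(-\omega)^{-|\beta|}\mathrm{He}_\beta((x-\lfloor x\rceil)/\omega)$, where $\lfloor x\rceil$ is the nearest integer point. Then $|s_\beta|\lesssim1$. Moreover, $s_\beta(x)=(-\omega)^{-|\beta|}\mathrm{He}_\beta(\zeta)$ except with probability at most $2de^{-1/(8\omega^2)}$. By (7) and Cauchy–Schwarz, the error in (10) is $\lesssim\gamma^{-4}e^{-1/(16\omega^2)}$. The last expression is at most $\nu$ when $c$ is small enough.

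*Setting (III).* Let $H\lesssim\gamma^{-4}$ bound the $L^2(p)$ norms of all tests. Start from $s_\beta=0$. While some test has $|\mathbb E[(S_\beta-s_\beta)U]|>\nu$, add $\pm\nu H^{-2}U$ to $s_\beta$, with the sign of this correlation. Each step lowers $\mathbb E(S_\beta-s_\beta)^2$ by at least $\nu^2/H^2$. The process stops after at most $H^2\nu^{-2}\mathbb ES_\beta^2=\mathrm{poly}(N)$ steps, and then (10) holds. The advice lists the chosen tests and signs. It does not depend on $f$, and we list it for all $\beta$ in all $d$ coordinates, so it does not depend on $n$.

Moving the parameters of a test by $\theta\le1$ changes it by $O^*(\gamma^{-5}\theta\|\bar x\|^7)$. Rounding them to $O(\log N)$ bits thus preserves (10).

Finally, the correlation in (10) equals $\int(s_\beta p-\partial^\beta p)U$. Since $\partial p/\partial\omega=\omega\sum_{j\le d}\partial_j^2p$, the bound (7) shows that, for fixed $s_\beta$, this is $\mathrm{poly}(N)$-Lipschitz in $\omega\in[1/N,N]$. Storing the lists for a polynomial-size grid of values of $\omega$ gives advice that depends only on $\mathcal D$ and $N$. ∎

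Property (10) holds for all masks at once, so $\chi$ may depend on earlier examples. The algorithm makes $\mathrm{poly}(N)$ estimates. We choose the sample sizes so that all of them are accurate with probability at least $1-1/(2N)$, and we assume this event below.

**Lemma 2 (masking the visible kinks).** *In time $\mathrm{poly}(N)$, with probability at least $1-1/(2N)$, one can find a mask $\chi$ such that*
$$\|\partial^\beta(\chi-\chi^*)\|_{L^2(p)}\lesssim\gamma^{-5}\nu^{1/16}=\gamma^5\qquad\text{for all }|\beta|\le4.$$

*Proof:* Let $\mathbb E_i$ denote expectation conditional on $t_i(x)=0$. For a polynomial $\phi$ of degree at most two, let $M(\phi)$ be the $n\times n$ matrix with entries $\int f\,\partial_j\partial_l(\phi p)$. Since $\rho''$ is the Dirac mass at zero,
$$M(\phi)=\sum_i\mu_i\,\mathbb E_i[\phi]\,v_iv_i^\top,\qquad \mu_i=\pi_i(0)/\tilde a_i=O^*(1). \tag{11}$$
Lemma 1 gives estimates $\hat M(\phi)=M(\phi)+O^*(\nu)$ for monomials. We extend them linearly in $\phi$.

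*Separating the kinks.* Conditional on $t_i(x)=0$, we have $x=z-t_i(z)u_i+\omega\zeta^\perp$, where $\zeta^\perp$ is standard Gaussian on $u_i^\perp$ and is still independent of $z$. The matrix $X_i=\mathbb E_i[\bar x\bar x^\top]$ is therefore $O^*(1)$, and the conditional covariance $\Lambda_i$ of $x$ satisfies
$$\Lambda_iu_i=0,\qquad \Lambda_i\succeq\omega^2(I-u_iu_i^\top). \tag{12}$$
For $j\ne i$, equations (5) and (12) give
$$\bar u_i^\top(X_j-X_i)\bar u_i=\mathbb E_j[t_i^2]\ge u_i^\top\Lambda_ju_i\gtrsim1,$$
so $\|X_i-X_j\|_F\gtrsim1$.

Draw a matrix $\Xi$ with independent standard Gaussian entries. Put $\phi_\Xi=\bar x^\top\Xi\bar x$ and $r_i=\mathbb E_i[\phi_\Xi]$. The difference $r_i-r_j$ is Gaussian with variance $\|X_i-X_j\|_F^2$. With probability at least $1-1/(2N)$, for an absolute constant $C_0$,
$$\|\Xi\|_F\lesssim1,\qquad |r_i|\le N^{C_0},\qquad |r_i-r_j|\gtrsim1\quad(i\ne j).$$

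*The search.* Let $r$ range over a grid of spacing $\nu$ in $[-N^{C_0},N^{C_0}]$, and form
$$D_r=\hat M(\phi_\Xi)-r\hat M(1)=\sum_j\mu_j(r_j-r)v_jv_j^\top+O^*(\nu).$$
Let $\mathcal V_r$ be the span of the right singular vectors of $D_r$ with singular value at most $\nu^{1/2}$. Choose a unit vector $e\in\mathcal V_r$ that maximizes $\|\hat M(1)e\|$. Accept $r$ if $\mathcal V_r\neq\{0\}$ and this maximum is at least $\nu^{1/4}$.

*Every accepted value yields a kink.* Let $r$ be accepted, and let $i$ minimize $|r_i-r|$. The inner product of $D_re$ with $c_j$ shows that $|\mu_j(r_j-r)(v_j\cdot e)|\lesssim\nu^{1/2}$. For $j\ne i$ we have $|r_j-r|\gtrsim1$, and hence $|\mu_j(v_j\cdot e)|\lesssim\nu^{1/2}$. By (11), each monomial $\phi$ of degree at most two satisfies
$$\hat M(\phi)e=\mathbb E_i[\phi]\,\hat M(1)e+O^*(\nu^{1/2}).$$
Consequently,
$$\frac{\hat M(\phi)e\cdot\hat M(1)e}{\|\hat M(1)e\|^2}=\mathbb E_i[\phi]+O^*(\nu^{1/4}).$$
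We obtain estimates $\hat m$ of $\mathbb E_i[x]$ and $\hat\Lambda$ of $\Lambda_i$ with error $O^*(\nu^{1/4})$. Let $\hat u$ be a unit eigenvector of $\hat\Lambda$ with the smallest eigenvalue. By (12),
$$\omega^2\big(1-(\hat u\cdot u_i)^2\big)\le\hat u^\top\Lambda_i\hat u\le2\|\hat\Lambda-\Lambda_i\|\lesssim\nu^{1/4}.$$
Since $\mathbb E_i[x]$ lies on the kink, the candidate $(-\hat u\cdot\hat m,\hat u)$ is within $O^*(\nu^{1/8})$ of $\pm\bar u_i$.

By (5), two candidates come from the same neuron exactly when $1-(\hat u\cdot\hat u')^2\le\nu^{1/8}$. Keep one candidate from each class, and let $\chi$ be the mask that they define. Let $\mathcal I\subseteq[k]$ be the set of neurons found.

*Every missed kink has little mass.* Let $i\notin\mathcal I$, and take a grid point with $|r-r_i|\le\nu$. The index nearest to $r$ is $i$, so $r$ was not accepted. Since $\|D_rc_i\|\lesssim\nu$, the component of $c_i$ orthogonal to $\mathcal V_r$ is $O^*(\nu^{1/2})$. It follows that
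$$|\mu_i|\,\|v_i\|=\|M(1)c_i\|\le\kappa\nu^{1/4}+O^*(\nu^{1/2}).$$
Thus $\pi_i(0)\lesssim\nu^{1/4}$, and (6) gives $\Pr(|t_i|\le2\gamma)\lesssim\nu^{1/8}$.

Put $\chi_{\mathcal I}=\prod_{i\in\mathcal I}\psi(t_i/\gamma)$. The function $\chi_{\mathcal I}-\chi^*$ is supported on the slabs $|t_i|\le2\gamma$ with $i\notin\mathcal I$. By (8), its derivatives have $L^2(p)$ norm $\lesssim\gamma^{-4}\nu^{1/16}$. Since $\psi$ is even, (8) also bounds the $L^2(p)$ norms of the derivatives of $\chi-\chi_{\mathcal I}$ by $O^*(\gamma^{-5}\nu^{1/8})$. Adding the two bounds proves the lemma. ∎

**Lemma 3 (moments of the gradient).** *Let $\Sigma=\mathbb E[\chi^*\,\mathrm{vec}(G)\,\mathrm{vec}(G)^\top]$ and $Z=\mathbb E[g\bar x^\top]$. One can compute a symmetric $\hat\Sigma$ and a matrix $\hat Z$ with $\|\hat\Sigma-\Sigma\|\le\gamma^4$ and $\|\hat Z-Z\|_F\le\gamma$.*

*Proof:* Since $f$ is Lipschitz, $\mathbb E[g_j\phi]=-\int f\,\partial_j(\phi p)$ for $\phi\in\{1,x_1,\dots,x_d\}$. Lemma 1 estimates these entries of $Z$ with error $O^*(\nu)$.

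Each entry of $\Sigma$ has the form $\mathbb E[\chi^*g^\alpha]$ with $\ell:=|\alpha|\le4$. We have
$$\ell!\,\mathbb E[\chi^*g^\alpha]\overset{(a)}=\int\chi^*p\;\partial^\alpha\big(Y_\ell(f)\big)\overset{(b)}=I_{\ell,\alpha}(\chi^*)\overset{(c)}=I_{\ell,\alpha}(\chi)+O^*(\gamma^5).$$
Equality (a) holds because $f$ is affine on each cell cut out by the kinks, and $Y_\ell$ is monic of degree $\ell$. For (b), note that $\chi^*$ vanishes near every kink. The restriction of $\chi^*p$ to one cell, extended by zero, is therefore a $C^4$ function with Gaussian decay, and integration by parts produces no boundary term. Step (c) follows from (7), (9), Lemma 2 and Cauchy–Schwarz.

Lemma 1 estimates $I_{\ell,\alpha}(\chi)$. The total error in spectral norm is $O^*(\gamma^5)$, which is at most $\gamma^4$. ∎

Lemma 3 implies
$$\Sigma+\gamma^4I\preceq\Gamma\preceq\Sigma+3\gamma^4I. \tag{13}$$
The objective (3) is thus $\mathrm{poly}(N)$-Lipschitz. Its domain is an explicit bounded convex set that contains a ball of constant radius around $(q,P')=(0,I)$. The ellipsoid method [20] evaluates $\mathcal A$ deterministically in time $\mathrm{poly}(N)$.

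Call $x$ *typical* if $\|G(x)\|_\Gamma\le1/\gamma$.

**Lemma 4 (the relaxation).** *We have $\Pr(x\text{ is not typical})\lesssim\gamma$. For every $e\in\mathbb R^n$, the vector $q=\mathcal A(e)$ satisfies $\|q\|\le L$ and:*

1. *$e\cdot(g(x)-q)\le\gamma\|e\|$ for every typical $x$;*
2. *$\mathrm{dist}(c_i\cdot q,[0,1])\lesssim\gamma$ for every $i\in[k]$.*

*Proof:* By (13), $\mathbb E[\chi^*\|G\|_\Gamma^2]=\mathrm{tr}(\Gamma^{-1}\Sigma)\le(n+1)^2$. By (6), $\Pr(\chi^*\ne1)\le4k\gamma/\omega$. Markov's inequality bounds the probability of an atypical point by $4k\gamma/\omega+(n+1)^2\gamma^2\lesssim\gamma$. In particular, typical points exist.

The case $e=0$ is immediate, so let $\|e\|=1$, and let $P$ be the computed matrix. From $P'\succeq qq^\top$ and $\mathrm{tr}P'\le L^2$, we get $\|q\|\le L$. For typical $x$, the matrix $G(x)$ is feasible and pays no penalty. Hence
$$e\cdot q\ge J(P)\ge e\cdot g(x)-\gamma.$$
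This proves the first claim. It also shows that the penalty paid by $P$ is at most $2L+\gamma\le3L$, so $\|P\|_\Gamma\le2/\gamma$.

Let $Q_i$ be the symmetric matrix with $\langle Q_i,P\rangle=c_i^\top P'c_i-c_i\cdot q$ and zero top-left entry. Then $\|Q_i\|_F\lesssim1$, and
$$(c_i\cdot q)^2-c_i\cdot q\overset{(a)}\le\langle Q_i,P\rangle\overset{(b)}\le\|P\|_\Gamma\sqrt{\mathrm{vec}(Q_i)^\top\Gamma\,\mathrm{vec}(Q_i)}\overset{(c)}\le\frac2\gamma\sqrt3\,\gamma^2\|Q_i\|_F\lesssim\gamma.$$
Here (a) uses $P'\succeq qq^\top$, and (b) is Cauchy–Schwarz. For (c), equation (1) gives $\langle Q_i,G(x)\rangle=h_i^2-h_i=0$, so $\Sigma\,\mathrm{vec}(Q_i)=0$ and (13) applies. The second claim follows because $s^2-s\ge\mathrm{dist}(s,[0,1])$ whenever $s\notin[0,1]$. ∎

**Completing the proof of Theorem 1.** We first analyze the iteration (4). Let $E_m=\mathbb E[(g-q_m)\bar x^\top]$. Then $\Theta_{m+1}-\Theta_m=E_m+O^*(\gamma)=O^*(1)$, so $\|\Theta_m\|_F\lesssim m$. Furthermore,
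$$\begin{aligned}
\langle\Theta_m,E_m\rangle&=\mathbb E[(g-q_m)\cdot\Theta_m\bar x]\\
&\overset{(a)}\le\gamma\,\mathbb E\|\Theta_m\bar x\|+2L\,\mathbb E\big[\mathbb 1(x\text{ is not typical})\|\Theta_m\bar x\|\big]\\
&\overset{(b)}\lesssim\gamma^{1/2}\|\Theta_m\|_F,
\end{aligned}$$
where (a) uses the first claim of Lemma 4, and (b) uses Cauchy–Schwarz. Expanding the square gives
$$\|\Theta_{m+1}\|_F^2-\|\Theta_m\|_F^2\lesssim\gamma^{1/2}m+1\lesssim1\qquad(m<T).$$
Thus $\|\Theta_T\|_F\lesssim\sqrt T$. Since $\Theta_T/T=\frac1T\sum_mE_m+O^*(\gamma)$, we obtain
$$\big\|\mathbb E[(g-\bar q)\bar x^\top]\big\|_F\lesssim\gamma^{1/4}. \tag{14}$$

Next, define $\varepsilon_i(x)=(h_i(x)-c_i\cdot\bar q(x))\,t_i(x)$. Multiplying (14) by $c_i$ on the left and $\bar u_i$ on the right gives $|\mathbb E\varepsilon_i|\lesssim\gamma^{1/4}$.

The second claim of Lemma 4 is preserved under averaging, so it holds for $\bar q$. If $t_i>0$, then $\varepsilon_i=(1-c_i\cdot\bar q)|t_i|$. Otherwise $\varepsilon_i=(c_i\cdot\bar q)|t_i|$. In both cases, the negative part satisfies $\varepsilon_i^-\lesssim\gamma|t_i|$. Therefore
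$$\mathbb E|\varepsilon_i|=\mathbb E\varepsilon_i+2\,\mathbb E\varepsilon_i^-\lesssim\gamma^{1/4},\qquad \mathbb E\varepsilon_i^2\le\big(\mathbb E|\varepsilon_i|\;\mathbb E|\varepsilon_i|^3\big)^{1/2}\lesssim\gamma^{1/8}.$$

Put $W=\sum_i\tilde a_ic_i\bar u_i^\top$. Since $\rho(t_i)=h_it_i$,
$$f(x)-a_0-\bar q(x)^\top W\bar x=\sum_i\tilde a_i\varepsilon_i(x).$$
So some linear function of $\Psi=(1,\bar q\otimes\bar x)$ approximates $f$ with mean squared error $O^*(\gamma^{1/8})$. Its coefficient vector has norm at most $N^{C_2}$, for an absolute constant $C_2$ independent of $\gamma$.

Estimate $\mathbb E[\Psi\Psi^\top]$ and $\mathbb E[y\Psi]=\mathbb E[f\Psi]$ by empirical means with entrywise error $\gamma$. Minimize the convex quadratic
$$\theta^\top\hat{\mathbb E}[\Psi\Psi^\top]\theta-2\theta\cdot\hat{\mathbb E}[y\Psi]$$
over $\|\theta\|\le N^{C_2}$, to accuracy $\gamma$. On this ball, the objective differs from $\mathbb E(\theta\cdot\Psi-f)^2-\mathbb Ef^2$ by $O^*(\gamma)$. The output $\hat f=\theta\cdot\Psi$ therefore has error $O^*(\gamma^{1/8})$, which is at most $1/N\le\epsilon$ for large $C_1$.

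The total failure probability is at most $1/N$. All steps take time $\mathrm{poly}(N)$, and evaluating $\hat f$ takes $T$ calls to $\mathcal A$. ∎

### A.2 Theorem 2: Joint Input and Weight Smoothing

Let $\eta=\delta\tau/(4k)$. A Gaussian variable with variance $\tau^2$ and any mean lies in $[-\eta,\eta]$ with probability at most $\eta/\tau=\delta/(4k)$.

Let $w_i'\in\mathbb R^n$ consist of the first $n$ coordinates of the perturbed $w_i$. Condition on all $w_j'$ with $j\ne i$. Since $k\le n$, some unit vector $e_i$ is orthogonal to all of them, and $e_i\cdot w_i'$ is Gaussian with variance $\tau^2$. By a union bound, with probability at least $1-\delta/2$ we have $|e_i\cdot w_i'|\ge\eta$ and $|a_i|\ge\eta$ for every $i$. On this event,
$$\Big\|\sum_js_jv_j\Big\|\ge\max_i|s_i\,a_i\,(e_i\cdot w_i')|\ge\frac{\eta^2}{\sqrt k}\|s\|\qquad\text{for all }s\in\mathbb R^k.$$
Hence $f$ is $\kappa$-conditioned with $\kappa=16k^{5/2}/(\delta\tau)^2$.

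The network has $k(d+2)+1\le4d^2$ parameters, and $\tau\le1$. By Markov's inequality applied to the squared norm of the perturbation, with probability at least $1-\delta/4$ all perturbed parameters are bounded by $B+4d/\sqrt\delta$.

Apply Theorem 1 with this parameter bound, this $\kappa$, and $N\ge4/\delta$. The total failure probability is at most $\delta$. For an i.i.d. Bernoulli distribution, use setting (I) with $n=d$ and $R=\sqrt d$. ∎
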